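# One Almost Linear Converter Can Defeat Forward-Backward Splitting for Complete Vehicle Energy Management

Claude

*Autonomous unpublished manuscript*

**Abstract**—Complete Vehicle Energy Management (CVEM) distributes power over a network of converters and buffers. A forward-backward splitting algorithm has been proposed for it, with the guarantee that it converges for sufficiently small step sizes. We show that this guarantee is false. We construct tree networks with $2N$ auxiliary converters and one nonlinear converter, whose quadratic loss may be arbitrarily small. Each has an exact convex relaxation and a unique, locally attracting KKT point. Yet, for every penalty weight and every dual-to-primal step ratio common to all components, the algorithm started at zero oscillates forever once $N$ is large, however small the steps. For fixed loss and small penalty weight, failure sets in at a step ratio of order exactly $1/N$. We also prove a local guarantee for general networks with positive prices, and show that its radius cannot be enlarged in general by a factor of three.

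## I. INTRODUCTION

The energy use of a vehicle depends on how power is shared between its powertrain and its auxiliaries. CVEM optimizes all these flows together, so it needs algorithms that keep working as subsystems are added.

The problem is nonconvex because converter losses are quadratic, but under suitable conditions its convex relaxation is exact [1], [2]. Padilla, Belgioioso and Donkers [1] proposed a parallel Forward-Backward (FB) algorithm for the nonconvex problem, aimed in particular at almost linear converters. They inferred from [3] that it converges whenever its step sizes are small enough. However, [3] concerns descent methods, whereas the algorithm ascends in the multipliers. It is a projected form of gradient descent-ascent on the augmented Lagrangian [4].

For convex programs, augmentation removes the oscillations of such methods [5]. For nonlinear equality constraints, local convergence results are available [6]–[8]. Known failures include linear instability when equalities are not penalized [9], and periodic orbits in specially designed min-max games [10]–[12]. These results do not settle the case targeted by [1], in which the penalty is present, the relaxation is exact and the constraints are nearly linear.

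In this paper, we show that the algorithm fails even in that case.

- **Large networks (Theorem 2).** On the networks of Section IV, with $2N$ auxiliaries and fixed loss and penalty, the algorithm started at zero fails for all small steps whose dual-to-primal ratio lies between a multiple of $1/N$ and a multiple of $N$. For small penalties and large $N$, it converges with small steps below another multiple of $1/N$. Scaling the node parameters by the node degree does not remove this threshold.
- **Two nodes (Theorem 3).** On one fixed network, no neighborhood of the solution is attracted for all sufficiently small step sizes. This remains true for the alternating, optimistic and extragradient variants.
- **What remains true (Theorem 1).** If the optimal prices at nonlinear converters and dissipating nodes are positive, small steps give convergence from an explicit neighborhood. Its radius carries a constant $2$, which Theorem 3 shows cannot exceed $\sqrt{30}$.

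The cause is a 1:2 resonance between two oscillation modes of the algorithm. Resonant instability is classical in mechanics and plasma physics [13], [14], as is the method of averaging [15]. The new observation is that, for a suitable converter, the averaged algorithm, *including its projections*, is projected gradient ascent on a cubic. The cubic increases along the motion, which prevents a return to the solution.

*Nomenclature:* The iteration index is $t$, and $i=\sqrt{-1}$. We write $|\cdot|$ for the Euclidean norm and identify $\mathbb C^2$ with $\mathbb R^4$. The projection onto a closed convex set $\mathcal C$ is $\operatorname{proj}_{\mathcal C}$, and its normal cone is $\mathcal N_{\mathcal C}$. Finally, $e=(1,0)^\top$.

## II. CVEM AND THE FORWARD-BACKWARD ALGORITHM

We first recall the problem and the algorithm. We then prove the guarantee against which the examples will be measured.

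### A. Static Optimization Problem

Let $m$ range over subsystem-time pairs and $j$ over node-time pairs. The CVEM problem [1, (11)], without its penalty terms, is

$$\min_{u\in\Omega}\ P(u)=\sum_m\big(a_my_m(u_m)+b_mu_m\big)\quad\text{s.t.}\quad R(u)=0, \tag{1}$$

where the power balances are

$$R_j(u)=\sum_{m:\,j(m)=j}y_m(u_m)+\sum_m d_{j,m}u_m+w_j .$$

Each output $y_m$ is a quadratic with second derivative $q_m\ge0$, and enters at most one balance $j(m)$. If it enters none, multipliers indexed by $j(m)$ are read as zero. We call $m$ *nonlinear* if $q_m>0$.

The squared slack of a dissipating node is treated as a further coordinate, with $y_m=u_m^2/2$, no cost and no bounds. Apart from these coordinates, $\Omega$ is a product of compact convex sets, one per subsystem, which describe power limits and buffers.

### B. The Algorithm

Let $L(u,\lambda)=P(u)+\lambda^\top R(u)$ and $r^t=R(u^t)$. Algorithm 1 of [1] starts from $u^0\in\Omega$ and any $\lambda^0$, and iterates

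$$\begin{aligned}\mu^t&=\lambda^t+\sigma r^t,\\ u^{t+1}&=\operatorname{proj}_\Omega\big(u^t-\alpha\nabla_uL(u^t,\mu^t)\big),\\ \lambda^{t+1}&=\lambda^t+\gamma r^t .\end{aligned}\tag{2}$$

The positive steps $\alpha_m,\gamma_j$ and penalty weights $\sigma_j$ act componentwise, and $\alpha_m$ is constant within each subsystem.

### C. A Region of Convergence

Let $(u^*,\lambda^*)$ be a KKT point. Thus $u^*$ is feasible and $G(u):=\langle\nabla_uL(u^*,\lambda^*),u-u^*\rangle\ge0$ on $\Omega$. Put

$$v=u-u^*,\qquad \ell=\lambda-\lambda^*,\qquad \pi_m=a_m+\lambda^*_{j(m)},\qquad p_m^t=a_m+\mu^t_{j(m)},$$

$$V_t=\sum_m\Big(\frac1{\alpha_m}+q_m\pi_m\Big)(v_m^t)^2+\sum_j\frac{(\ell_j^{t+1})^2}{\gamma_j}.$$

The following estimate is of a standard kind; compare [8].

**Lemma 1:** With $\Delta=u^{t+1}-u^t$,

$$V_{t+1}-V_t\le -D_t-H_t-2G(u^{t+1})-\sum_j(\sigma_j-2\gamma_j)(r_j^{t+1})^2, \tag{3}$$

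where

$$D_t=\sum_m\Big(\frac1{\alpha_m}-q_mp_m^t\Big)\Delta_m^2-\sum_j(\sigma_j-\gamma_j)(r_j^{t+1}-r_j^t)^2,$$

$$H_t=\sum_mq_m(\pi_m+p_m^t)(v_m^t)^2+\sum_j(\sigma_j-\gamma_j)(r_j^t)^2 .$$

*Proof:* The projection inequality gives

$$\sum_m\frac{(v_m^{t+1})^2-(v_m^t)^2+\Delta_m^2}{\alpha_m}\le-2\langle\nabla_uL(u^t,\mu^t),v^{t+1}\rangle .$$

Since $L(\cdot,\lambda^*)$ is quadratic,

$$P(u)-P(u^*)+\lambda^{*\top}R(u)=G(u)+\tfrac12\sum_mq_m\pi_mv_m^2. \tag{4}$$

Expand $L(u^{t+1},\mu^t)-L(u^*,\mu^t)$ about $u^t$ and use (4). The inner product above becomes

$$G(u^{t+1})+(\mu^t-\lambda^*)^\top r^{t+1}+\tfrac12\sum_mq_m\big(\pi_m(v_m^{t+1})^2+p_m^t(v_m^t)^2-p_m^t\Delta_m^2\big).$$

Now substitute $\mu^t-\lambda^*=\ell^{t+1}+(\sigma-\gamma)r^t$ and $\ell^{t+2}=\ell^{t+1}+\gamma r^{t+1}$. The identity $-2r_j^tr_j^{t+1}=(r_j^{t+1}-r_j^t)^2-(r_j^t)^2-(r_j^{t+1})^2$ then gives (3). ∎

**Theorem 1:** Suppose $\pi_m>0$ for every nonlinear $m$, including the slacks. There is $\bar\alpha>0$, depending only on the instance, the KKT point and $\sigma$, with the following property. Let $\alpha_m\le\bar\alpha$, $\gamma_j\le\sigma_j/3$ and $\kappa=\max_m\alpha_mq_m$. Suppose that

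$$\sqrt{\gamma_jV_0}+\tfrac14\sigma_j\kappa V_0<2\pi_m \tag{5}$$

whenever a nonlinear output $y_m$ enters balance $j$. Then $u^t$ is bounded, and all its limit points are global solutions of (1).

*Proof:* Suppose $V_t\le V_0$. By (5), each slack satisfies $(v_m^t)^2\le\kappa V_0<8\pi_m/\sigma_j$. Also $|p_m^t|\le3\pi_m+\sigma_j|r_j^t|$ for nonlinear $m$. Hence, for $\bar\alpha\le1$, these prices and the points $u^t,u^{t+1}$ are bounded independently of the steps. Since $R$ is Lipschitz on bounded sets, a small $\bar\alpha$ gives $D_t\ge0$.

Let $Q_j=\sum_{j(m)=j}q_m(v_m^t)^2\le\kappa V_0$. We have

$$p_m^t=\pi_m+\ell_j^{t+1}+(\sigma_j-\gamma_j)r_j^t,\qquad r_j^tQ_j+(r_j^t)^2\ge-Q_j^2/4 .$$

Together with (5), these give $H_t\ge c\sum_mq_m(v_m^t)^2$ for some $c>0$ independent of $t$. Thus $V_{t+1}\le V_t$, and the argument applies for all $t$.

Summing (3) shows that $r^t$, $G(u^t)$ and $q_m(v_m^t)^2$ tend to zero. By (4), $u^*$ is a global solution and $P(u^t)\to P(u^*)$. ∎

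If all converters are linear and all nodes conserve energy, then (5) is vacuous, and small steps suffice from every initial point. We will see that an arbitrarily small quadratic loss can destroy this property.

## III. A RESONANT PROJECTED ITERATION

This section studies a four-dimensional iteration to which our examples reduce. We compute its average, justify averaging in the presence of projections, and prove that it oscillates forever.

### A. Averaged Dynamics

For $Z=X+iY\in\mathbb C^2$, consider

$$Z^{t+1}=\operatorname{proj}_{\mathcal D}\Big(Z^t+h\big(iBZ^t+\varepsilon f(Z^t)+E^t\big)\Big),\qquad B=\begin{pmatrix}1&-\sqrt2\\-\sqrt2&0\end{pmatrix}. \tag{6}$$

Here $f$ is polynomial in $(X,Y)$, $E^t$ is a disturbance, and $\mathcal D$ is a closed convex set containing the unit ball. The matrix $B$ has eigenvalues $-1$ and $2$, with orthonormal eigencoordinates

$$c_1=(Z_1+\sqrt2Z_2)/\sqrt3,\qquad c_2=(\sqrt2Z_1-Z_2)/\sqrt3 .$$

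Thus $\Theta_\varphi=\exp(i\varphi B)$ is unitary and $2\pi$-periodic. Define

$$F(z)=\frac1{2\pi}\int_0^{2\pi}\Theta_{-\varphi}f(\Theta_\varphi z)\,d\varphi,\qquad \mathcal C=\bigcap_\varphi\Theta_{-\varphi}\mathcal D .$$

The set $\mathcal C$ is convex, contains the unit ball, and is invariant under every $\Theta_\varphi$. The averaged system is

$$z'\in F(z)-\mathcal N_{\mathcal C}(z). \tag{7}$$

We use a standard fact [16]. From each point of $\mathcal C$, (7) has a unique locally Lipschitz solution, which exists as long as it stays bounded. Almost everywhere, $z'$ is the projection of $F(z)$ onto the tangent cone of $\mathcal C$.

The case of main interest is

$$f_0(Z)=\big(-X_1Y_1+\tfrac i2X_1^2\big)e,\qquad \mathcal D_0=\{Z:|X_1|\le1,\ |X_2|\le1\}.$$

To average $f_0$, write

$$f_0=\tfrac i8\big(3Z_1^2+2|Z_1|^2-\bar Z_1^2\big)e,\qquad Z_1=(c_1+\sqrt2c_2)/\sqrt3 .$$

Along $\Theta_\varphi$, the three terms have frequencies $\{-2,1,4\}$, $\{0,\pm3\}$ and $\{2,-1,-4\}$. Only the last set contains $-1$ or $2$. In eigencoordinates, the average is therefore

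$$F_0=\frac{(-2i\bar c_1\bar c_2,\ -i\bar c_1^2)}{12\sqrt6}=\frac{\nabla\Phi}{12\sqrt6},\qquad \Phi=\operatorname{Re}(ic_1^2c_2). \tag{8}$$

So (7) is projected gradient ascent on the cubic $\Phi$, which is invariant under every $\Theta_\varphi$.

### B. Averaging with Projections

**Lemma 2:** Given $f$ and $A,T>0$, there are $K,\delta_0>0$, independent of $\mathcal D$, with the following property. Let $z$ solve (7) on $[0,T']$, with $T'\le T$ and $|z|\le A$. Suppose

$$0<\varepsilon\le\delta\le\delta_0,\qquad 0<h\le\delta\varepsilon,\qquad |Z^0-z(0)|\le\delta,$$

and $|E^t|\le\delta\varepsilon$ whenever $\max_{s\le t}|Z^s|\le A+1$. Then, over the indices with $\varepsilon ht\le T'$,

$$|Z^t-\Theta_{th}z(\varepsilon ht)|\le K\sqrt\delta,\qquad \varepsilon h\sum_t\operatorname{dist}(Z^t,\mathcal C)\le K\varepsilon. \tag{9}$$

*Proof:* We prove (9) up to and including the first index at which $|Z^t|>A+1$, if there is one. For small $\delta_0$, the first bound then excludes such an index. All implied constants depend only on $f,A,T$.

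Put $k=\varepsilon h$, $W^t=\Theta_{-th}Z^t$, $\mathcal D_t=\Theta_{-th}\mathcal D$ and $f_t=\Theta_{-th}\circ f\circ\Theta_{th}$, with the last two used only in this proof. Since $h^2\le k\delta$,

$$W^{t+1}=\operatorname{proj}_{\mathcal D_{t+1}}\tilde W^t,\qquad \tilde W^t=W^t+kf_t(W^t)+O(k\delta).$$

*Bounded variation.* Let $p=\tilde W^t-W^{t+1}$. Since $\mathcal D_{t+1}$ contains the unit ball, $\langle p,W^{t+1}\rangle\ge|p|$. Hence

$$|W^{t+1}|^2+2|p|\le|\tilde W^t|^2\le|W^t|^2+O(k).$$

Summing gives $\sum_t|W^{t+1}-W^t|=O(1)$.

*Distance to $\mathcal C$.* Let $J=\lceil2\pi/h\rceil$. For $t\ge J$, let $\omega_t$ be the variation of $W$ over the preceding $J$ steps. Every phase $\varphi$ is within $h$, modulo $2\pi$, of some $sh$ with $t-J<s\le t$. Since $Z^s\in\mathcal D$, we have $\operatorname{dist}(\Theta_\varphi W^t,\mathcal D)\le\vartheta$ for all $\varphi$, where $\vartheta=\omega_t+O(h)$.

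The $\vartheta$-neighborhood of $\mathcal D$ lies in $(1+\vartheta)\mathcal D$, so $W^t/(1+\vartheta)\in\mathcal C$. Bounding each of the first $J$ distances by a constant, we obtain

$$k\sum_t\operatorname{dist}(W^t,\mathcal C)=O(kJ+h)=O(\varepsilon).$$

By the invariance of $\mathcal C$, this is the second bound in (9).

*Comparison.* Put $z^t=z(kt)$ and $x^t=W^t-z^t$. Write $z'=F(z)-\nu$, where $\nu\in\mathcal N_{\mathcal C}(z)$ and $|\nu|\le|F(z)|$. On $[kt,k(t+1)]$,

$$\langle\nu,x^t\rangle\le O\big(\operatorname{dist}(W^t,\mathcal C)+k\big).$$

Since $z^{t+1}\in\mathcal D_{t+1}$, we have $|x^{t+1}|\le|\tilde W^t-z^{t+1}|$. Therefore

$$|x^{t+1}|^2\le(1+O(k))|x^t|^2+2k\langle x^t,f_t(z^t)-F(z^t)\rangle+O\big(k\delta+k\operatorname{dist}(W^t,\mathcal C)\big).$$

The difference $f_t-F$ is a finite sum of fixed polynomial maps multiplied by $\cos(lth)$ or $\sin(lth)$, with integers $l\ge1$. These factors have partial sums $O(1/h)$. Both $x^t$ and $z^t$ are bounded and have variation $O(1)$. By summation by parts, every partial sum of the middle term is $O(k/h)=O(\varepsilon)$. The discrete Gronwall inequality gives $|x^t|^2=O(\delta)$. ∎

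### C. Sustained Oscillation

Define the cone

$$\mathcal S=\{Z:\Phi(Z)\ge0,\ |c_1|\ge|Z|/4\}.$$

It is invariant under every $\Theta_\varphi$. Note that $\Phi$ vanishes on real vectors.

**Lemma 3:** There is an absolute constant $\delta_*\in(0,1/2]$ such that the following holds for (6) with $f=f_0$ and $\mathcal D=\mathcal D_0$. Let

$$0<\varepsilon\le\delta_*,\qquad 0<\rho\le\tfrac12,\qquad 0<h\le\delta_*\varepsilon\rho .$$

Let $Z^0$ be within $\delta_*\rho$ of a point of $\mathcal S$ of norm $\rho$. Put $\bar\rho_t=\max\{\rho,|Z^0|,\dots,|Z^t|\}$, and suppose that $|E^t|\le\delta_*\varepsilon\bar\rho_t^2$ whenever $\bar\rho_t\le3$. Then

$$\limsup_{t\to\infty}|X^t|\ge\tfrac13 .$$

*Proof:* We absorb the factor $12\sqrt6$ in (8) into the time variable of $z$. This changes only absolute constants.

*Step 1: a trap.* The mean of $|\operatorname{Re}\Theta_\varphi z|^2$ over $\varphi$ is $|z|^2/2$. Hence $|z|\le2$ on $\mathcal C$. The arithmetic-geometric mean inequality gives

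$$|\nabla\Phi|^2=4|c_1|^2|c_2|^2+|c_1|^4\ge4|\Phi|^{4/3}.$$

Along (7), $\Phi'=|z'|^2$. Suppose $0<\Phi\le1/8$, and let $y=\nabla\Phi/|\nabla\Phi|\in\mathcal C$. Then

$$3|z'|\ge\langle z',y-z\rangle\ge\langle\nabla\Phi,y-z\rangle=|\nabla\Phi|-3\Phi\ge\tfrac12\Phi^{2/3}.$$

So there is an absolute $T\ge2$ such that $\Phi(z(0))\ge1/100$ implies $\Phi(z(\tau))\ge1/8$ for all $\tau\ge T-1$.

Fix a small absolute constant $\delta_1$. Call an index $t$ *trapped* if

$$\operatorname{dist}(Z^t,\mathcal C)\le\delta_1,\qquad \Phi(\operatorname{proj}_{\mathcal C}Z^t)\ge\tfrac1{100},\qquad \bar\rho_t\le3 .$$

Restart at a trapped index, and apply Lemma 2 with $A=2$, $\delta=\delta_1$ and $z(0)=\operatorname{proj}_{\mathcal C}Z^t$. This is allowed if $9\delta_*\le\delta_1$.

By the second bound in (9), some iterate corresponding to a time in $[T-1,T]$ has distance $O(\varepsilon)$ from $\mathcal C$. This distance is at most $\delta_1$ if $\delta_*$ is small enough. By the first bound, the projection of that iterate is within $K\sqrt{\delta_1}$ of a point where $\Phi\ge1/8$. For small $\delta_1$, its index is again trapped.

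Moreover, $|\Phi(z)|\le2|z|^3/(3\sqrt3)$ gives $|z(T)|>2/3$. Thus $|\operatorname{Re}\Theta_\varphi z(T)|>\sqrt2/3$ for some $\varphi$. By (9), one of the last $\lceil2\pi/h\rceil$ iterates of the window has $|X|\ge1/3$. It therefore suffices to find one trapped index.

*Step 2: growth at small amplitudes.* Let $z'=\nabla\Phi(z)$ start at a unit vector of $\mathcal S$. By (8),

$$(|c_1|^2)'=4\Phi,\qquad (|c_2|^2)'=2\Phi,\qquad (ic_1^2c_2)'=4|c_1|^2|c_2|^2+|c_1|^4 .$$

Hence $\Phi'\ge4^{-4}$, and $|z|$ increases to $2$ by time $16$. At that moment $|c_1|^2\ge2$ and $|c_2|^2\ge1$. The imaginary part of $ic_1^2c_2$ is constant and has modulus at most $1$, so $\Phi\ge\sqrt3$ there.

The sequence $Z^t/\rho$ satisfies (6) with parameter $\varepsilon\rho$, disturbance $E^t/\rho$ and set $\mathcal D_0/\rho$. This set contains the ball of radius $2$, so the trajectory just described solves the corresponding inclusion (7). Apply Lemma 2 with $A=2$ and $\delta=9\delta_*$. Without leaving $|Z|\le3\rho$, we reach an iterate within $O(\sqrt{\delta_*})\rho$ of a point $y$ with

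$$|y|=2\rho,\qquad |c_1(y)|\ge\sqrt2\rho,\qquad \Phi(y)\ge\sqrt3\rho^3 .$$

For small $\delta_*$, this iterate lies in $\mathcal S$ and has norm $\rho'\in[1.9\rho,2.1\rho]$.

If $\rho'\le1/2$, repeat the argument from this iterate with $\rho'$ in place of $\rho$. All earlier iterates have norm at most $3\rho'$, so the disturbance bound remains available. After finitely many repetitions, $\rho\le1/2<\rho'$. Then $y\in\mathcal C$ and $\Phi(y)\ge\sqrt3/4.2^3>1/50$. For small $\delta_*$, the current index is trapped. ∎

## IV. COUNTEREXAMPLES

We now construct power networks on which the FB algorithm reduces to (6), and derive the lower bounds.

### A. Power Networks

Fix $N\ge1$ and $0\le\varepsilon\le1/2$, and put

$$\beta=1/\sqrt2,\qquad U=4N,\qquad q=\varepsilon\beta/U .$$

The network $\mathcal V_N(\varepsilon)$ describes one time step of regenerative braking. An electric machine joins a mechanical bus to an electrical bus, and a battery is attached to the latter. Their outputs and the cost are

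$$y_1=(\beta+qN)u_1+\tfrac12qu_1^2,\qquad y_2=-u_2,\qquad P(u)=u_2 .$$

Each bus also carries $N$ auxiliary converters, indexed by $\mathcal A_{\rm el}$ and $\mathcal A_{\rm me}$. Auxiliary $l$ has output $y_l=-u_l$, which enters a node of its own. That node has load $w_l=1$ on the electrical side and $w_l=-1$ on the mechanical side. All nodes conserve energy:

$$y_1-u_2+\sum_{l\in\mathcal A_{\rm el}}u_l=0,\qquad -u_1+\sum_{l\in\mathcal A_{\rm me}}u_l=0,\qquad -u_l+w_l=0 .$$

The only solution is

$$u_l^*=w_l,\qquad u_1^*=-N,\qquad u_2^*=N(1-\beta-\varepsilon\beta/8).$$

The power limits are $|u_m-u_m^*|\le U$ for $m=1,2$, and $|u_l|\le10$ for the auxiliaries. The unique multiplier equals $1$ at all electrical nodes and $\beta$ at all mechanical nodes.

The two-node network $\mathcal V_0(\varepsilon)$ is obtained from $\mathcal V_1(\varepsilon)$ by deleting the auxiliaries and placing their loads directly on the buses. It has $U=4$.

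These instances satisfy the hypotheses of [1]:

- The networks are trees.
- No converter slope vanishes, and the slope of the machine stays in $\beta[1-\varepsilon,1+\varepsilon]$.
- The Jacobian of $R$ is invertible everywhere, and $u^*$ is interior to $\Omega$. Raising all outputs slightly and solving the balances again gives a strictly feasible point of the convex relaxation.

The relaxation is exact by (4), because all prices are positive. By Theorem 1, the solution attracts a neighborhood for every sufficiently small choice of steps. For $\varepsilon=0$, it attracts every initial point.

All converters use the same step $\alpha$. In $\mathcal V_0$, both nodes use parameters $(\gamma,\sigma)$. For $N\ge1$, the auxiliary nodes use $(\gamma,\sigma)$ and the buses use $(\eta\gamma,\eta\sigma)$, where $1/N\le\eta\le1$. Thus $\eta=1$ is uniform tuning, while $\eta=1/N$ compensates for the bus degrees, in the spirit of [17].

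For $N\ge1$ we start from $u^0=0$ and $\lambda^0=0$, as in the numerical example of [1].

### B. Reduction to the Resonant Iteration

From now on, $v=(v_1,v_2)$ denotes the errors of the machine and the battery. Put

$$S(v)=\big(\beta v_1+\tfrac12qv_1^2-v_2,\ -v_1\big),\qquad n=N+1/\eta\le2N .$$

By symmetry, all auxiliaries on bus $j$ have a common power error $\hat v_j$ and a common price error $\hat\ell_j$. The bus residual is $S_j(v)+N\hat v_j$, and each auxiliary residual is $-\hat v_j$. Define

$$\bar\ell_j=\frac{\ell_j/\eta+N\hat\ell_j}{n},\qquad d_j=\ell_j-\hat\ell_j,\qquad g_j=d_j+\eta\sigma\big(S_j(v)+n\hat v_j\big).$$

Thus $g_j$ is the difference between $\mu$ at the bus and $\mu$ at its auxiliary nodes. With $\xi=(N/n)g$, the bus prices satisfy

$$\mu-\lambda^*=\bar\ell+\frac\sigma nS(v)+\xi. \tag{10}$$

Writing $+$ for the next iterate, (2) gives

$$v^+=\operatorname{proj}_{[-U,U]^2}\Big(v-\alpha\big[qv_1e+S'(v)^\top(\mu-\lambda^*)\big]\Big),\qquad \bar\ell^+=\bar\ell+\frac\gamma nS(v). \tag{11}$$

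The auxiliaries therefore divide both $\gamma$ and $\sigma$ by $n$. This lowers the damping by a factor $n$, but the oscillation frequencies only by $\sqrt n$. For $\mathcal V_0$, (10) and (11) hold from any initial point, with $n=1$, $\bar\ell=\ell$ and $\xi=0$.

Now set

$$\Lambda=U\sqrt{\frac{\gamma}{n\alpha}},\qquad h=\beta\sqrt{\frac{\alpha\gamma}{n}},\qquad Z=\frac vU+i\frac{\bar\ell}{\Lambda}.$$

Since $S(v)=\beta U(BX+\tfrac12\varepsilon X_1^2e)$, iteration (11) is exactly (6) with $f=f_0$, $\mathcal D=\mathcal D_0$ and

$$E=-\frac\varepsilon\Lambda X_1e+\tilde E,\qquad \tilde E=-\frac1\Lambda\big(B+\varepsilon X_1ee^\top\big)\Big(\frac\sigma nS(v)+\xi\Big).$$

Using $|S(v)|\le2U|X|$ and $U\le4n$, we obtain

$$|\tilde E|\le\big(20\sigma|X|+3|\xi|\big)/\Lambda. \tag{12}$$

It remains to control $\xi$.

**Lemma 4:** There is an absolute constant $C_1$ with the following property. Let $N\ge1$, $\gamma\le\sigma$ and $\eta n\alpha\sigma\le1$. Suppose $|\bar\ell^s|\le M$ for all $s<t$, and

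$$\eta n\sigma^2\ge2\gamma/\alpha+C_1\eta\sigma(M+1+\sigma). \tag{13}$$

Then $|g_j^s|\le\sigma$ for both buses and all $s\le t$.

*Proof:* We show inductively that $|d_j|,|g_j|\le\sigma$. Initially the bus residuals vanish and $|\hat v_j|=1$, so $d_j=0$ and $|g_j|=\sigma$.

On the power limits, $|S_j(v)|\le8N$. Under the induction hypothesis, (10) and (11) therefore give

$$|S_j(v^+)-S_j(v)|\le C_1\alpha(M+1+\sigma).$$

Before projection, the auxiliary update is $\hat v_j^+=\hat v_j-\alpha g_j$. With this value,

$$d_j^+=(1-\gamma/\sigma)d_j+(\gamma/\sigma)g_j,$$

$$g_j^+=(1+\gamma/\sigma-\eta n\alpha\sigma)g_j-(\gamma/\sigma)d_j+\eta\sigma\big(S_j(v^+)-S_j(v)\big).$$

The first formula gives $|d_j^+|\le\sigma$. In the second, the coefficient of $g_j$ is nonnegative, so (13) gives $|g_j^+|\le\sigma$. Finally, the definition of $g_j$ yields $|\hat v_j^+|\le(2/\eta+8N)/n\le8$. Hence the auxiliary projections are inactive. ∎

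### C. Networks with Many Auxiliaries

**Theorem 2:** There are absolute constants $\varepsilon_0,C>0$ such that the following holds. Let $N\ge1$, $0<\varepsilon\le\varepsilon_0$, $\sigma>0$ and $\eta\in[1/N,1]$. Run (2) on $\mathcal V_N(\varepsilon)$ from zero.

(i) If $\alpha\le1/(2\eta\sigma N)$ and

$$\frac{C(1+\sigma)^2}{\varepsilon^2N}\le\frac\gamma\alpha\le\frac{\eta\sigma^2N}{C}, \tag{14}$$

then the algorithm does not converge, and $\limsup_t|u^t-u^*|\ge4N/3$.

(ii) If $\sigma\le1/20$, $N\ge C/\sigma^2$ and $\gamma/\alpha\le1/(CN)$, then $u^t\to u^*$ for all sufficiently small $\alpha$.

*Proof:* Take $\varepsilon_0=\delta_*$ and $C$ large, and write $\chi=\gamma/\alpha$.

(i) We have $8N\chi\le\Lambda^2\le16N\chi$. Thus (14) implies

$$\frac{\sqrt C(1+\sigma)}{\varepsilon}\le\Lambda\le\frac{4\sigma N}{\sqrt C},\qquad \eta N^2\ge\frac{C^2}{\varepsilon^2}.$$

The bound on $\alpha$ then gives

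$$\eta n\alpha\sigma\le1,\qquad \gamma\le\sigma,\qquad h^2\le\frac1{4C\eta N^2}\le\frac{\varepsilon^2}{C^3}.$$

With $M=3\Lambda$, the right side of (13) is $O(\eta\sigma^2N/\sqrt C)$, so (13) holds. As long as all iterates so far satisfy $|Z|\le3$, Lemma 4 and (12) give

$$|E^t|=O\big((1+\sigma)/\Lambda\big)=O(\varepsilon/\sqrt C).$$

The initial point has

$$X^0=\tfrac14\big(1,\ -(1-\beta-\varepsilon\beta/8)\big),\qquad |Y^0|=\sqrt{3/2}\,/\Lambda .$$

Here $1/4\le|X^0|\le0.27$ and $c_1(X^0)\ge0.08$, so $X^0\in\mathcal S$. For large $C$, Lemma 3 applies with $\rho=|X^0|$ and gives $\limsup_t|v^t|\ge U/3$. Any limit of (2) would satisfy $R(u)=0$, and hence $u=u^*$. So there is no limit.

(ii) We have $|u^*|^2\le4N^2$ and $\sum_j(\lambda_j^*)^2/\gamma_j=3n/(2\gamma)$. Consequently, as $\alpha\to0$,

$$\gamma V_0/n\le\tfrac32+4/C+o(1)\le1.3^2 .$$

Suppose $V_s\le V_0$ for $s\le t$. By Cauchy–Schwarz, $n|\bar\ell^{s+1}|^2/\gamma\le V_s$. Together with $|\bar\ell^0|=\sqrt{3/2}$, this gives $|\bar\ell^s|\le1.3$ for $s\le t+1$.

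Condition (13) holds with $M=1.3$, because $\eta n\sigma^2\ge\sigma^2\ge C^2\chi$ and $n\sigma\ge C$. By Lemma 4 and (10),

$$|\mu_{\rm el}^t-1|\le1.3+8\sigma+\sigma\le1.75 .$$

The machine is the only nonlinear converter, and it has $\pi_1+p_1^t\ge1/4$ and $|p_1^t|\le3$. So $H_t\ge0$. For small $\alpha$, independently of $t$, we also have $D_t\ge0$ and $\gamma\le\sigma/3$. Lemma 1 closes the induction and shows that $r^t\to0$. Since $\Omega$ is compact and contains only one feasible point, $u^t\to u^*$. ∎

For $\eta=1$, every fixed $\sigma$ and $\gamma/\alpha$ satisfy (14) once $N$ is large. Reducing both steps in proportion never helps. The errors of the machine and battery start with norm below $1.1N$, and exceed $1.3N$ infinitely often.

### D. A Network with Two Nodes

We finally compare Theorem 1 with the true region of attraction.

**Theorem 3:** There are absolute constants $\varepsilon_0,C>0$ such that the following holds for $\mathcal V_0(\varepsilon)$ with $0<\varepsilon\le\varepsilon_0$.

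(i) Let $\gamma\le\sigma$ and $|\ell^0|\le2$. If

$$C\Big(1+\frac\sigma\varepsilon\Big)\sqrt{\frac\alpha\gamma}\le|v^0|\le2,\qquad |v_1^0+\sqrt2v_2^0|\ge\frac{\sqrt3}4|v^0|,$$

then $\limsup_t|u^t-u^*|\ge4/3$.

(ii) Measure the initial error by $\big((\gamma/\alpha)|v^0|^2+|\ell^0|^2\big)^{1/2}$. For every $c>\sqrt{30}$, there are a weight $\sigma$ and a ratio $\gamma/\alpha$ such that, for all sufficiently small $\alpha$:

- $u^t\to u^*$ from every initial point with error at most $1.99$;
- $\limsup_t|u^t-u^*|\ge4/3$ from some initial point with error $c$.

*Proof:* (i) Put $\rho=|v^0|/4$. Then $X^0\in\mathcal S$ and $\rho\Lambda\ge C(1+\sigma/\varepsilon)$. By (12),

$$|Y^0|\le\frac{2\rho}C,\qquad h=\frac{4\beta\gamma}\Lambda\le\frac{4\varepsilon\rho}C,\qquad |E^t|\le\frac{20\varepsilon\bar\rho_t^2}C .$$

Lemma 3 applies for large $C$.

(ii) The initial error is $|\hat Z^0|$, where $\hat Z=\Lambda Z$. This variable satisfies (6) with parameter $\varepsilon/\Lambda$, set $\Lambda\mathcal D_0$ and nonlinearity $f_0(\hat Z)-\hat X_1e$. By (12), its disturbance is at most $20\sigma|\hat Z|/\Lambda$.

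The averaged field is $F_0-(c_1/6,\ c_2/3)$. It preserves the real plane $c_1=\sqrt{24}\,x$, $c_2=-i\sqrt6\,y$, on which

$$x'=x(y-1)/6,\qquad y'=(x^2-y)/3 .$$

Start from $x=y=s:=c/\sqrt{30}>1$, a point of norm $c$. The region $x,y\ge s$ is forward invariant, and $x$ grows at least exponentially in it. The inequality $2x^2\ge y^2$ persists, since $(2x^2-y^2)'=\tfrac23(y^2-x^2)$. Thus the trajectory stays in $\mathcal S$, and reaches norm $A=c+21/\delta_*$ at a finite time $T$.

Choose $\Lambda\ge2A$ large, which fixes $\gamma/\alpha$. Then choose $\sigma\le\varepsilon$ small, and finally $\alpha$ small. By Lemma 2 on $[0,T]$, the iterates $Z^t$ come within $\delta_*\rho$ of a point of $\mathcal S$ of norm $\rho=A/\Lambda$. Restarting there, we have

$$|E^t|\le21\varepsilon|Z^t|/\Lambda\le\delta_*\varepsilon\bar\rho_t^2 .$$

Lemma 3 proves the second assertion.

For the first assertion, $\sqrt{\gamma V_0}\le1.99+o(1)$ uniformly as $\alpha\to0$. The other term of (5) is $\sigma q(\alpha/\gamma)\gamma V_0/4$, which is below $0.005$ for large $\Lambda$. Since $\pi_1=1$, Theorem 1 applies. ∎

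For fixed $\varepsilon$ and $\sigma$, small steps and $\lambda^0=\lambda^*$, Theorems 1 and 3(i) show that the largest attracted ball around $u^*$ has radius $\Theta(\sqrt{\alpha/\gamma})$ as $\alpha/\gamma\to0$. Part (ii) shows that the constant $2$ in (5) cannot be replaced by any number above $\sqrt{30}$.

*Remark:* Alternating, optimistic and extragradient versions of (2) evaluate the same Lipschitz vector field at points within $O(h\bar\rho_t)$ of $Z^t$. Under the hypotheses of Theorem 3(i), this adds $O(h\bar\rho_t)=O(\varepsilon\bar\rho_t^2/C)$ to $E^t$. Part (i) therefore holds for these methods too, with a larger $C$.

## V. CONCLUSIONS

Small steps do not guarantee convergence of the FB algorithm for CVEM, even with a unique solution, an exact relaxation and an arbitrarily small quadratic loss. With positive prices, the guarantee survives on a neighborhood whose worst-case radius we have determined within a factor of three. On our networks, auxiliaries dilute the damping supplied by the penalty, and no uniform penalty weight and step ratio work for all network sizes.

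The examples use a resonant converter slope, and the constants $\varepsilon_0$ and $C$ have not been evaluated numerically. The results are worst-case statements and do not contradict the simulation reported in [1]. The best constant in (5), which lies between $2$ and $\sqrt{30}$, remains open.
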